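# Existence of Smooth Surrogates Beyond Weak Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arata recently analyzed the subgradient method through a *smooth surrogate*, a smooth function whose gradient is aligned with every subgradient of the loss, and asked how to construct one without weak convexity. We give such a construction. Every Lipschitz semialgebraic or globally subanalytic function has smooth surrogates at every scale, with the same tradeoff between accuracy and smoothness as the Moreau envelope. The construction also covers losses $h(c(x))$ in which only the outer function $h$ is semialgebraic and $c$ is an arbitrary smooth map. For these losses, the alignment holds up to an arbitrarily small defect, and an example shows that the defect cannot be zero. The constants depend on $h$ but not on the dimension of $x$. Consequently, the plain stochastic subgradient method finds $(\delta,\epsilon)$-stationary points in $\tilde O(\delta^{-1}\epsilon^{-3}+\epsilon^{-4})$ iterations. In this sense, the dimension-free $\epsilon^{-4}$ guarantee for convex composite losses does not need convexity.

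**Keywords:** Non-smooth optimization, Subgradient method, Smooth surrogate, Composite optimization

## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial f$ [2]. This paper concerns the iteration

$$x_{t+1}=x_t-\eta_t(g_t+u_t),\qquad g_t\in\partial f(x_t). \tag{1}$$

The subgradient method is the case $u_t=0$. In its stochastic version, $u_t$ is noise. Arata [1] isolated the properties of the Moreau envelope that drive the analysis of (1) for weakly convex losses. We call a function *$L$-smooth* if its gradient is $L$-Lipschitz.

**Definition 1** (Smooth Surrogate [1]). *For $k\in[1,2]$ and $C,L>0$, a $(k,C,L)$-smooth surrogate of $f$ is an $L$-smooth function $\phi$ such that, for all $x$,*

$$\langle g,\nabla\phi(x)\rangle\ge C\|\nabla\phi(x)\|^k\quad\forall g\in\partial f(x),\qquad\qquad \nabla\phi(x)=0\implies0\in\partial f(x). \tag{2}$$

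Outside the weakly convex class, [1] exhibits a surrogate for a single one-dimensional neuron. It suggests that many network losses have one, and leaves their construction open.

We treat the following class. *Definable* means definable in a fixed polynomially bounded o-minimal structure. The reader may take it to mean semialgebraic or globally subanalytic.

**Definition 2** (Composite Loss). *Fix $1$-Lipschitz definable functions $h_1,\dots,h_N:\mathbb R^m\to\mathbb R$. A $G$-Lipschitz function $f:\mathbb R^d\to\mathbb R$, with $d$ arbitrary, belongs to $\mathcal C(G,\rho)$ if there is a $G$-Lipschitz map $c:\mathbb R^d\to\mathbb R^m$ with $\rho$-Lipschitz Jacobian $\nabla c$ such that*

$$f(x)\in\{h_1(c(x)),\dots,h_N(c(x))\},\qquad\forall x\in\mathbb R^d.$$

The map $c$ need not be definable, so $f$ may have no stratification and may violate Sard's theorem. Suitable choices of the $h_i$ give:

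- all Lipschitz definable functions, with $c$ linear and $\rho=0$;
- compositions $h\circ c$ with a non-convex outer function;
- all Lipschitz selections of $N$ smooth Lipschitz functions, with $h_i(z)=z_i$.

Throughout, $K,K',K_i,C_i$ denote constants that depend **only on $h_1,\dots,h_N$**. Table 1 lists the results.

**Table 1** Main results. The theorems contain the precise assumptions.

| Theorem | Setting | Conclusion |
|---|---|---|
| 1 | composite | $O(\lambda)$-accurate, $O(1/\lambda)$-smooth surrogate with defect $K\rho\lambda$ |
| 2 | definable | exact $(2,C,L)$-smooth surrogates at every scale |
| 3 | composite | characterization of the sharp case $k=1$ |
| 4 | composite, with noise | $\tilde O(\delta^{-1}\epsilon^{-3}+\rho\epsilon^{-4})$ iterations, for every $d$ |
| 5 | composite | all limit points are stationary |
| 6, 7 | locally smooth, locally sharp | linear convergence |

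They lead to three conclusions.

(i) Every coercive network loss built from ReLU-type and analytic operations on finitely many data has a smooth surrogate (Corollary 1).

(ii) For composite losses, the exponent of the rate is universal, and its constant does not depend on the number of parameters.

(iii) Exact surrogates are not necessary for convergence. Some minima of two weakly convex functions have none (Proposition 4), although Theorems 4 and 5 apply to them.

## 2 Related Work

### 2.1 Subgradient Method Under Weak Convexity

If $h$ is convex, then $h\circ c$ is weakly convex, and Davis and Drusvyatskiy [3] give complexity $O(\epsilon^{-4})$ for the gradient of the Moreau envelope. Theorem 4 with $\delta=\epsilon$ gives this order, up to a logarithm, for non-convex definable $h$. It uses Goldstein stationarity, which is a weaker certificate.

### 2.2 Subgradient Method Beyond Weak Convexity

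Davis et al. [4] proved that limit points are stationary for stratifiable losses. Lai and Song [5] introduced Lipschitz stratifications into the subject. The closest rate is due to Chzhen and Schechtman [6]. For definable losses, they bound an averaged squared gradient along nearby strata by $O(T^{-2/(3R+8)})$, where the rank $R$ of the stratification can equal $d$. These works need the whole loss to be stratifiable, and they do not construct surrogates. Traoré [7] develops a qualitative calculus for piecewise smooth functions beyond stratification.

### 2.3 Extended Methods and Lyapunov Constructions

Specialized randomized algorithms reach $(\delta,\epsilon)$-stationarity on all Lipschitz functions in $O(\delta^{-1}\epsilon^{-3})$ steps [8, 9], and a matching lower bound appears in [10]. No deterministic algorithm is dimension-free on that class [11].

Converse Lyapunov theory [12] yields smooth functions that decrease along a differential inclusion, but not the quantitative bounds needed here.

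Our proof adapts several known ideas. Kirchheim, Kopecká and Müller [13] studied products of projections through smooth potentials with gradients tangent to finitely many subspaces. Lemma 1 is a definable analogue. Its projection estimate, and bounds of the type in Lemma 2, come from Parusiński's work on Lipschitz vector fields [14]. Our surrogate is the available storage function of Willems [15], regularized following Lasry and Lions [16]. Bernard [17] used a similar regularization for Hamilton–Jacobi subsolutions.

## 3 Notation and Preliminaries

The Goldstein subdifferential and the set of $(\delta,\epsilon)$-stationary points are

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y),\qquad S_{\delta,\epsilon}=\{x:\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon\}.$$

The *duration* of an interval of indices $[a,b]$ is $\tau(a,b)=\sum_{t=a}^{b-1}\eta_t$. We set $1/\rho=\infty$ when $\rho=0$.

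Lipschitz functions have equal gradients almost everywhere on the set where they agree. With Clarke's gradient formula and chain rule [2, Theorems 2.5.1 and 2.3.10], this gives, for $f\in\mathcal C(G,\rho)$,

$$\partial f(x)\subset\operatorname{conv}\{\nabla c(x)^\top s:\ s\in\partial h_i(c(x)),\ h_i(c(x))=f(x)\}. \tag{3}$$

We use three known facts.

**Fact 1** (Uniform Lipschitz Stratification [18, Theorem 1.3.5]). *For a definable family of closed $(n-1)$-dimensional sets $X\subset\mathbb R^n$, there are a constant $A$ and definable families of closed sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^{n-1}=X$ with the following properties. Each $M^j=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. Let $P_x$ be the orthogonal projection onto its tangent space at $x$.*

*Given $x=x_0\in M^{j_0}$, let $x_{l+1}\in M^{j_{l+1}}$ be a point of $X^{j_l-1}$ nearest to $x$, stopping at $x_k$ when $X^{j_k-1}=\emptyset$. Put $d_l=\|x-x_l\|$ and $d_{k+1}=\infty$. Then, for $y\in M^{j_0}$ with $\|x-y\|\le d_1$,*

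$$\|(I-P_x)P_{x_1}\cdots P_{x_l}\|\le\frac{Ad_1}{d_{l+1}}\quad(1\le l\le k),\qquad \|(P_x-P_y)P_{x_1}\cdots P_{x_l}\|\le\frac{A\|x-y\|}{d_{l+1}}\quad(0\le l\le k).$$

These inequalities are condition (3) of [18, Definition 1.3.3] with $c=2$, applied to chains of nearest points.

**Fact 2** (Quasiconvex Decomposition [19, Section 1]). *The members of a definable family can be partitioned into a bounded number of pieces such that any two points $x,y$ of a piece are joined in it by an arc of length at most $A\|x-y\|$, with $A$ uniform over the family.*

**Fact 3** (Whitney Extension; see [20]). *Let $E\subset\mathbb R^n$, $w:E\to\mathbb R$ and $v:E\to\mathbb R^n$. Suppose that $\|v(x)-v(y)\|\le A\|x-y\|$ and $|w(y)-w(x)-\langle v(x),y-x\rangle|\le A\|x-y\|^2$ on $E$. Then some $O(A)$-smooth function on $\mathbb R^n$ has values $w$ and gradients $v$ on $E$.*

**Lemma 1.** *Consider a definable family of tuples $(Y_1,\dots,Y_r)$, where each $Y_i\subset\mathbb R^n$ is the graph of a continuous function over a coordinate hyperplane. There is $A$ such that, for every tuple and all $p\ne q$, some $A$-smooth $\Phi$ satisfies*

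$$\Phi(p)=0,\qquad\nabla\Phi(p)=0,\qquad\Phi(q)=\|q-p\|^2, \tag{4}$$

*and the flow of $\nabla\Phi$ preserves every $Y_i$.*

*Proof* Apply Fact 1 to $X=\bigcup_iY_i$, and Fact 2 to each $M^j$. All implied constants below are uniform over the family. Call a field $v$ *tangent* at $x\in X$ if $P_xv(x)=v(x)$.

Suppose that $v$ is $O(1)$-Lipschitz and tangent on $X^{j-1}$. We claim that $\nu(x)=(I-P_x)v(x)$ is $O(1)$-Lipschitz on $X^j$. For $x\in M^j$, tangency gives

$$v(x)=\sum_{l=0}^{k-1}P_{x_1}\cdots P_{x_l}\big(v(x_l)-v(x_{l+1})\big)+P_{x_1}\cdots P_{x_k}v(x_k),$$

and $\|x_l-x_{l+1}\|\le2d_{l+1}$. Fact 1 therefore gives $\|\nu(x)\|=O(d_1)$. It also gives $\|(P_x-P_y)v(x)\|=O(\|x-y\|)$ for $y\in M^j$ with $\|x-y\|\le d_1$. The second bound proves the claim for such pairs. For any other $y\in X^j$, both points lie within $2\|x-y\|$ of $X^{j-1}$, and the first bound applies.

The set $X^0$ has bounded cardinality. Its image under $x\mapsto\langle x-p,q-p\rangle/\|q-p\|^2$ thus misses a subinterval of $(0,1)$ whose length is bounded below. Compose this map with a smooth step from $0$ to $\|q-p\|^2$ across that subinterval. The result $\Phi$ is $O(1)$-smooth, satisfies (4), and has zero gradient on $E=X^0\cup\{p,q\}$.

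Now add the pieces from Fact 2 to $E$ one at a time, in order of increasing $j$, keeping $\nabla\Phi$ tangent on $E\cap X$. Let $S\subset M^j$ be the next piece, and define $\nu$ from $v=\nabla\Phi$. Prescribe the value $0$ on $E\cup S$, the gradient $0$ on $E$, and the gradient $\nu$ on $S$.

These data satisfy Fact 3. For $x\in S$ and $y\in E$, we have $\|\nu(x)\|=O(\|x-y\|)$, either by the claim or because $\nabla\Phi(y)=0$. For $x,y\in S$, take a short arc $\gamma$ in $S$ from $x$ to $y$. Since $\nu(\gamma)\perp\gamma'$,

$$\langle\nu(x),y-x\rangle=\int\langle\nu(x)-\nu(\gamma),\gamma'\rangle=O(\|x-y\|^2).$$

Subtracting the extension from $\Phi$ makes the gradient tangent on $S$ and changes neither values nor gradients on $E$. After boundedly many steps, $\nabla\Phi$ is tangent on $X$.

By uniqueness of orbits and induction on $j$, the flow preserves each connected component of each $M^j$. The set $Y_i\cap M^{n-1}$ is closed in $M^{n-1}$, and it is open there by invariance of domain. Hence it is preserved. So is its closure, which is $Y_i$. □

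The next lemma is the only consequence of definability that we need.

**Lemma 2.** *There is $C_0\ge1$ with the following property. For all $J\in\mathbb R^{m\times m}$, $z_0\in\mathbb R^m$, $w,\beta\in\mathbb R$ and $p\neq q$ in $\mathbb R^m\times\mathbb R$, some $C_0$-smooth $\Phi(x,y)$ satisfies (4) and*

$$\big|\langle J^\top s,\nabla_x\Phi(x,y)\rangle-\beta\,\partial_y\Phi(x,y)\big|\le C_0\big(\|z-z_0-Jx\|+|h_i(z)-w-\beta y|\big) \tag{5}$$

*for all $x,y,z,i$ and $s\in\partial h_i(z)$.*

*Proof* Introduce variables $e\in\mathbb R^m$ and $\omega\in\mathbb R$, and a parameter $\theta>0$. Apply Lemma 1 to the points $(p,0,0)$ and $(q,0,0)$, the hyperplanes $\{e_l=0\}$ and $\{\omega=0\}$, and the graphs

$$\omega=\theta\big(h_i(z_0+Jx+e/\theta)-w-\beta y\big).$$

We obtain $C_0$-smooth functions $\Phi_\theta$, with $C_0$ independent of all parameters. Invariance of the hyperplanes gives $\|\nabla_e\Phi_\theta\|\le C_0\|e\|$ and $|\partial_\omega\Phi_\theta|\le C_0|\omega|$.

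Suppose that $s=\nabla h_i(z)$ exists. Put $e=\theta(z-z_0-Jx)$ and $\omega=\theta(h_i(z)-w-\beta y)$. At $(x,y,e,\omega)$, invariance of the graph gives

$$\theta\big(\langle J^\top s,\nabla_x\Phi_\theta\rangle-\beta\,\partial_y\Phi_\theta\big)=\partial_\omega\Phi_\theta-\langle s,\nabla_e\Phi_\theta\rangle .$$

Dividing by $\theta$ gives the bound (5) at this point. By Arzelà–Ascoli, the functions $\Phi_\theta$ and their gradients converge locally uniformly along a sequence $\theta\to0$. Restrict the limit to $e=0$, $\omega=0$. It satisfies (5) for gradients $s$, and hence for all Clarke subgradients by limits and convex combinations. □

The admissible functions $\Phi$ form a compact subset of $C^1_{\rm loc}$ that depends upper semicontinuously on the parameters. We fix a Borel selection.

## 4 Relationship between Smooth Surrogate and Composite Structure

### 4.1 A Descent Inequality

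We first treat an affine inner map. Fix $\lambda>0$ and step sizes $\eta_0,\dots,\eta_{T-1}$. A *model run* for $(J,z_0)$ consists of points $x_t\in\mathbb R^m$ and numbers $F_t$ such that $x_{t+1}=x_t-\eta_t(g_t+u_t)$ and

$$\begin{gathered}g_t\in\operatorname{conv}\{J^\top s:\ s\in\partial h_i(z),\ \|z-z_0-Jx_t\|+|h_i(z)-F_t|\le\lambda\},\\ |F_{t+1}-F_t|\le\lambda,\qquad\|x_{t+1}-x_t\|^2\le\lambda\eta_t .\end{gathered}$$

Along a model run, (5) yields

$$\big|\langle g_t,\nabla_x\Phi(x_t,y)\rangle-\beta\,\partial_y\Phi(x_t,y)\big|\le C_0\big(\lambda+|F_t-w-\beta y|\big). \tag{6}$$

A *test* assigns to each $t$ a vector $v_t$ with $\|v_t\|\le1$, as a Borel function of $J$, $z_0$ and $(x_l,F_l)_{l\le t}$. Tests serve only to handle noise. If $\sum_t\eta_t\|u_t\|^2\le\lambda$, then condition (7) below holds for every test, by Cauchy–Schwarz.

**Proposition 1.** *There are $K_1\ge1$ and a list of at most $K_1T^5$ tests, determined by $\lambda$ and the step sizes, with the following property. Suppose that a model run satisfies*

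$$\Big\|\sum_{t=a}^{b-1}\eta_tu_t\Big\|\le\sqrt{\lambda\tau(a,b)},\qquad\Big|\sum_{t=a}^{b-1}\eta_t\langle v_t,u_t\rangle\Big|\le\sqrt{\lambda\tau(a,b)} \tag{7}$$

*for all $a<b$ and all listed tests. Then*

$$\max_t\|x_t-x_0\|^2\le K_1\tau(0,T)\,(F_0-F_T+K_1\lambda).$$

The main task is to show that $F_t$ cannot rise by more than $O(\lambda)$. A larger rise would contain nested, increasingly fast rises, and their mean subgradients would give $m+1$ independent vectors in $\mathbb R^m$.

*Proof* The numbers $H,H',D$ below are integer multiples of $\lambda$ in $[0,2T\lambda]$. Each test is set to zero before its starting index and whenever its formula has norm above $1$. Put

$$C_1=20C_0,\qquad\alpha=\frac1{84(m+1)C_0C_1^2}.$$

**Step 1: a displacement bound.** Let $\tau=\tau(a,b)$, $D\ge\lambda$, $\beta=\sqrt{H/\tau}$ and $p_t=(x_t,\beta\tau(a,t))$. We claim that

$$\max_{t\in[a,b]}|F_t-F_a-\beta^2\tau(a,t)|\le D\quad\implies\quad\max_{t\in[a,b]}\|p_t-p_a\|\le R:=C_1\sqrt{D\tau}. \tag{8}$$

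The hypothesis gives $\beta^2\eta_t\le3D$, so $\|p_{t+1}-p_t\|^2\le4D\eta_t$. Suppose that $t'$ is the first index with $\|p_{t'}-p_a\|>R$. Fix a finite $1/C_1$-net of the unit sphere. For some element $n$ of the net, the point $q=p_a+Rn$ is within $3R/C_1$ of $p_{t'}$. Take $\Phi$ from Lemma 2 with $p=p_a$ and $w=F_a$. Then

$$\Phi(p_{t'})\ge R^2-2C_0R\cdot3R/C_1=0.7R^2 .$$

On the other hand, smoothness and (6) give

$$\Phi(p_{t+1})-\Phi(p_t)\le4C_0D\eta_t-\eta_t\langle\nabla_x\Phi(p_t),u_t\rangle .$$

Sum over $a\le t<t'$ and use (7) for the test $v_t=\nabla_x\Phi(p_t)/(C_0R)$, $t\ge a$. We get $\Phi(p_{t'})\le4C_0D\tau+C_0R\sqrt{\lambda\tau}\le0.06R^2$, a contradiction. These tests are indexed by $(a,b,H,D,n)$, so there are $O(T^4)$ of them.

**Step 2: every rise contains a faster one.** For $H\ge\lambda$, an *$H$-climb* is an inclusion-minimal interval $[a,b]$ with $F_b-F_a\ge H$. Minimality gives $F_a\le F_t\le F_a+2H$ on it. Its *rate* is $\varsigma=H/\tau(a,b)$.

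We claim that, if $\alpha H\ge\lambda$, it contains an $H'$-climb with $H'\ge\alpha H$ and rate at least $(1+\alpha)\varsigma$.

Choose $D\in[2\alpha H,3\alpha H]$. The conclusion of (8) would give $H\le C_1^2D$, which is false. Hence $|F_t-F_a-\varsigma\tau(a,t)|>2\alpha H$ for some $t$. Depending on the sign, $F$ rises on $[a,t]$ or on $[t,b]$ by at least $\varsigma\tau'+2\alpha H$, where $\tau'$ is the duration of that interval. Round this rise down to a multiple $H'$ of $\lambda$. Then $H'\ge\varsigma\tau'+\alpha H\ge(1+\alpha)\varsigma\tau'$, and any $H'$-climb in that interval proves the claim.

**Step 3: a linear functional for each climb.** Write $\bar g(I)$ for the $\eta_t$-weighted mean of $g_t$ over the steps of an interval $I$. Let $I=[a,b]$ be an $H$-climb of rate $\varsigma$ with $\alpha H\ge\lambda$. We construct an $H'$-climb $I'\subset I$, with $H'\ge\alpha H$ and rate $\varsigma'\ge\alpha\varsigma$, and vectors $V_t$ for $t\in I'$, such that

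$$\|V_t\|\le\frac{C_2}{\sqrt\varsigma},\qquad\|\bar g(I')\|\le4C_1\sqrt{\varsigma'},\qquad|\langle V_t,\bar g(I'')\rangle-1|\le\frac1{4(m+1)} \tag{9}$$

whenever $t\in I''\subset I'$ and $I''$ has positive duration. Here $C_2=3C_0C_1/\alpha$.

Put $Y=C_1\sqrt{2H\tau(a,b)}/\alpha$. By (8) with $\beta=0$, we have $\|x_t-x_a\|\le\alpha Y$ on $I$. Take $\Phi$ from Lemma 2 with

$$p=(x_a,0),\qquad q=(x_a,Y),\qquad w=F_a,\qquad\beta=H/Y.$$

By the mean value theorem, there is a least $y_0\in[0,Y]$ with $\partial_y\Phi(x_a,y_0)=Y$. Define $U=\Phi(\cdot,y_0)/H$, $V_t=\nabla U(x_t)$ and $w_0=F_a+\beta y_0$. The function $U$ is $C_0/H$-smooth, and $\|V_t\|\le2C_0Y/H\le C_2/\sqrt\varsigma$. By (6),

$$|\langle g_t,V_t\rangle-1|\le C_0\Big(\alpha+\frac{\lambda+|F_t-w_0|}H\Big). \tag{10}$$

Choose $H'\in[\alpha H,2\alpha H]$ and $w'$ with $w_0\in[w',w'+H']\subset[F_a,F_a+H]$. Take the first index of $I$ with $F_t\ge w'+H'$, and the last earlier index with $F_t\le w'$. Let $I'$ be an $H'$-climb between them. On $I'$ we have $|F_t-w_0|\le3\alpha H$, so the right side of (10) is at most $5C_0\alpha$.

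Let $I''=[a'',b'']\subset I'$ have duration $\tau''$, and put $r=2C_1\sqrt{\alpha H\tau''}\ge\sqrt{\lambda\tau''}$. By (8), $\|x_t-x_{a''}\|\le r$ on $I''$. By (7), $\|\bar g(I'')\|\le2r/\tau''$. This proves the second bound in (9).

Next, sum the Taylor expansions of $U-\langle V_{a''},\cdot\rangle$ along $I''$. Using the test $v_t=H(V_t-V_{a''})/(C_0r)$, $t\ge a''$, we obtain

$$\Big|\sum_{t=a''}^{b''-1}\eta_t\langle V_t-V_{a''},g_t\rangle\Big|\le\frac{C_0}H\Big(\frac{r^2}2+\frac{\lambda\tau''}2+r\sqrt{\lambda\tau''}\Big)\le\frac{2C_0r^2}H.$$

These tests are indexed by $(a,b,H,a'',b'')$, so there are $O(T^5)$ of them. Since also $\|V_t-V_{a''}\|\le C_0r/H$ for $t\in I''$,

$$|\langle V_t,\bar g(I'')\rangle-1|\le5C_0\alpha+\frac{4C_0r^2}{H\tau''}\le21C_0C_1^2\alpha=\frac1{4(m+1)}.$$

**Step 4: a rank argument.** Choose $n_0$ with

$$M:=(1+\alpha)^{n_0}\ge\max\{1/\alpha,\ (16(m+1)C_1C_2)^2\},$$

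and put $K_0=\lceil\alpha^{-(m+1)(n_0+1)}\rceil$. Suppose that a $K_0\lambda$-climb $I_1$ exists. Alternate one use of Step 3 with $n_0$ uses of Step 2. The choice of $K_0$ keeps $\alpha H\ge\lambda$ at each use. We obtain climbs

$$I_1\supset I_1'\supset I_2\supset I_2'\supset\dots\supset I_{m+1}\supset I_{m+1}'$$

whose rates satisfy $\varsigma_{k+1}\ge M\varsigma_k'\ge\varsigma_k$.

Fix $t\in I'_{m+1}$. Let $V^i$ be the vector $V_t$ constructed for $I_i$, and set $A_{ik}=\langle V^i,\bar g(I_k')\rangle$. By (9),

$$|A_{ik}-1|\le\frac1{4(m+1)}\quad(k\ge i),\qquad|A_{ik}|\le\frac{4C_1C_2}{\sqrt M}\le\frac1{4(m+1)}\quad(k<i).$$

Thus $A$ is within $1/4$, in operator norm, of the upper triangular matrix of ones. The inverse of that matrix has norm at most $2$, so $A$ has rank $m+1$. This is impossible for a matrix of inner products of vectors in $\mathbb R^m$.

Therefore $F_{t'}-F_t<K_0\lambda$ for all $t\le t'$. It follows that $|F_t-F_0|\le D_0:=F_0-F_T+2K_0\lambda$ for all $t$, and that $D_0\ge\lambda$. Apply (8) with $\beta=0$ and with $D$ equal to $\min\{D_0,T\lambda\}$ rounded up to a multiple of $\lambda$. □

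The constant in Proposition 1 does not depend on $J$, however ill-conditioned $J$ is. This allows us to linearize $c$.

For $f\in\mathcal C(G,\rho)$, a *$\lambda$-run* is a sequence $x_{t+1}=x_t-\eta_t(g_t+u_t)$, $0\le t<T$, with

$$g_t\in\partial_{\lambda/G}f(x_t),\qquad\eta_t(G+\|u_t\|)^2\le\lambda .$$

We consider two cases.

- **(D)** The $u_t$ are arbitrary. We set $B(a,b)=\sum_{t=a}^{b-1}\eta_t\|u_t\|^2$.
- **(S)** The step sizes are deterministic, $\mathbb E[u_t\mid\text{past}]=0$, $\|u_t\|\le G$, and $\lambda\ge K_2G^2\log(2T/p)\max_t\eta_t$ for some $p\in(0,1)$. We set $B=0$.

**Proposition 2.** *There is $K_2\ge8$ such that the following holds for a $\lambda$-run, always in case (D) and with probability at least $1-p$ in case (S). For every interval $[a,b]$ whose duration satisfies $0<\tau\le1/(K_2\rho)$, writing $B=B(a,b)$ and $R=\max_{t\in[a,b]}\|x_t-x_a\|$,*

$$f(x_b)-f(x_a)+\frac{R^2}{K_2\tau}\le K_2(\lambda+B),\qquad\Big\|\sum_{t=a}^{b-1}\eta_tu_t\Big\|^2\le(\lambda+B)\tau. \tag{11}$$

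*Proof* Let $J=\nabla c(x_a)$, $z_0=c(x_a)$ and $F_t=f(x_t)$. Suppose that $\|y-x_t\|\le\lambda/G$, $z=c(y)$ and $h_i(z)=f(y)$. Then

$$\|z-z_0-J(x_t-x_a)\|+|h_i(z)-F_t|\le2\lambda+\rho R^2,$$

$$\|\nabla c(y)-J\|\le\rho R+\min\{\rho\lambda/G,2G\}\le\rho R+\sqrt{2\rho\lambda}.$$

Represent $g_t$ by (3) and replace each $\nabla c(y)$ with $J$. This writes $g_t=\hat g_t+e_t$, where $\sum_{t=a}^{b-1}\eta_t\|e_t\|^2\le2\rho R^2+4\lambda$ because $\rho\tau\le1$.

Let $Q\in\mathbb R^{d\times m}$ be the partial isometry in the polar decomposition of $J^\top$, so that $QQ^\top$ projects onto the range of $J^\top$. Let $\lambda'$ be the least number of the form $2^k\lambda$ with $\lambda'\ge32(\lambda+\rho R^2+B)$. The pairs $(Q^\top(x_t-x_a),F_t)$ form a model run for $(JQ,z_0)$, with parameter $\lambda'$ and perturbations $Q^\top(e_t+u_t)$.

In case (D), $\sum\eta_t\|e_t+u_t\|^2\le\lambda'/4$. Cauchy–Schwarz gives (7) and the second bound in (11).

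In case (S), the $e_t$ contribute at most half of the bounds in (7). For fixed $k\ge0$, the tests are predictable. By the Azuma–Hoeffding inequality in Hilbert space [21, Theorem 3.5], each of the sums $\sum\eta_tu_t$ and $\sum\eta_t\langle Qv_t,u_t\rangle$ exceeds the other half with probability at most

$$2\exp\big(-2^k\lambda/(8G^2\max_t\eta_t)\big).$$

For each $k$, there are at most $2K_1T^9$ such sums over all intervals, subintervals and tests. For large $K_2$, the total failure probability is at most $p$. The case $k=0$ gives the second bound in (11).

In both cases, the component of $x_t-x_a$ orthogonal to the range of $J^\top$ has norm at most $\sqrt{\lambda'\tau}$. Proposition 1 now gives

$$R^2/\tau\le K_1(F_a-F_b)+128K_1^2(\lambda+\rho R^2+B).$$

If $K_2\ge256K_1^2$, the term containing $\rho R^2$ is at most $R^2/(2\tau)$. Absorbing it proves (11). □

**Proposition 3.** *Let $K_3=256K_2^3$, $0<\epsilon\le G$ and $K_3\lambda\le\min\{\delta\epsilon,\epsilon^2/\rho\}$. Whenever the conclusion of Proposition 2 holds,*

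$$f(x_T)-f(x_0)+\frac{\epsilon^2}{K_3}\sum_{t<T}\eta_t\mathbf 1[x_t\notin S_{\delta,\epsilon}]\le K_3\big(\lambda+\rho\lambda\,\tau(0,T)+B(0,T)\big). \tag{12}$$

*Proof* Put $\tau_0=128K_2^2\lambda/\epsilon^2$ and $\tau_1=1/(2K_2\rho)$. Then $\eta_t\le\tau_0\le\min\{\delta/\epsilon,\tau_1\}$ and $\lambda/G\le\delta/2$.

Split $[0,T]$ into consecutive blocks. A block that starts outside $S_{\delta,\epsilon}$ ends when its duration first reaches $\tau_0$, and is then called *full*. A block that starts in $S_{\delta,\epsilon}$ ends when the run leaves $S_{\delta,\epsilon}$ or its duration reaches $\tau_1$. The last block is cut at $T$. Inequality (11) applies to every block. If $n$ blocks are full, there are at most $2n+2+\tau(0,T)/\tau_1$ blocks in all.

On a full block $[a,b]$, there are two possibilities. Either $R>\delta/2\ge\epsilon\tau/4$, or every $g_t$ lies in $\partial_\delta f(x_a)$. In the second case,

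$$\epsilon\tau\le\Big\|\sum_t\eta_tg_t\Big\|\le R+\sqrt{(\lambda+B)\tau}.$$

In both cases $\epsilon^2\tau\le16(R^2/\tau+\lambda+B)$. Let $\Sigma\ge n\tau_0$ be the total duration of the full blocks. Summing (11) gives

$$f(x_T)-f(x_0)+\frac{\epsilon^2\Sigma}{16K_2}\le2K_2\lambda\Big(2n+2+\frac{\tau(0,T)}{\tau_1}\Big)+2K_2B(0,T).$$

Finally, $4K_2\lambda n\le\epsilon^2\Sigma/(32K_2)$, and the sum in (12) is at most $\Sigma+\tau_0$. □

### 4.2 Construction of Smooth Surrogates

**Theorem 1.** *There is $K$ with the following property. Let $f\in\mathcal C(G,\rho)$, $0<\epsilon\le G$ and $0<K\lambda\le\min\{\delta\epsilon,\epsilon^2/\rho\}$. Then there is a $KG^2/\lambda$-smooth function $\phi$ such that $|\phi-f|\le K\lambda$ and*

$$\langle g,\nabla\phi(x)\rangle\ge\frac1K\Big(\|\nabla\phi(x)\|^2+\epsilon^2\mathbf 1[x\notin S_{\delta,\epsilon}]\Big)-K\rho\lambda,\qquad\forall x,\ \forall g\in\partial f(x). \tag{13}$$

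*Proof* Define

$$\psi(x)=\sup\Big\{f(x_T)+\sum_{t<T}\eta_t\Big(\frac{\epsilon^2}{K_3}\mathbf 1[x_t\notin S_{\delta/2,\epsilon}]-K_3\rho\lambda-K_3\|u_t\|^2\Big)\Big\}.$$

The supremum is over all $\lambda$-runs starting at $x$, of any length $T\ge0$ and with any step sizes. For $K\ge2K_3$, Proposition 3 gives $f\le\psi\le f+K_3\lambda$.

Put $r=\lambda/G$. Fix $x$, $g\in\partial f(x)$ and $u\in\mathbb R^d$, and let

$$W=\frac{\epsilon^2}{K_3}\mathbf 1[x\notin S_{\delta,\epsilon}]-K_3\rho\lambda-K_3\|u\|^2 .$$

If $\|y-x\|\le r/2$, then $g\in\partial_rf(y)$, and $x\notin S_{\delta,\epsilon}$ implies $y\notin S_{\delta/2,\epsilon}$. Prepending one step to a run therefore shows that

$$\psi(y)\ge\psi(y-\eta(g+u))+\eta W\qquad\text{for }0<\eta\le\lambda/(G+\|u\|)^2. \tag{14}$$

Let $\mu=\lambda/(150K_3G^2)$ and set

$$\psi_1(x)=\inf_w\Big\{\psi(x+w)+\frac{\|w\|^2}{4\mu}\Big\},\qquad\phi(x)=\sup_v\Big\{\psi_1(x+v)-\frac{\|v\|^2}{2\mu}\Big\}.$$

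The function $-\psi_1$ is $1/(2\mu)$-weakly convex, and $-\phi$ is its Moreau envelope with parameter $\mu$. Hence $\phi$ is $1/\mu$-smooth [16]. Moreover, $f-\lambda\le\psi_1\le f+K_3\lambda$ and $|\phi-f|\le2K_3\lambda$.

Over a distance $s\ge r/4$, both $\psi$ and $\psi_1$ change by at most

$$Gs+2K_3\lambda\le9K_3Gs<s^2/(4\mu).$$

At every point, we may thus restrict the infimum and supremum to $\|w\|,\|v\|\le r/4$. Applying (14) with $y=x+v+w$ gives $\phi(x)\ge\phi(x-\eta(g+u))+\eta W$. Letting $\eta\to0$ gives $\langle\nabla\phi(x),g+u\rangle\ge W$. The choice $u=-\nabla\phi(x)/(2K_3)$ proves the theorem with $K=150K_3$. □

The defect in (13) vanishes for definable losses. To measure stationarity at all scales, we use the Goldstein modulus [22], with a parameter $\mu>0$:

$$\Gamma_\mu(x)=\inf\{\epsilon>0:x\in S_{\mu\epsilon,\epsilon}\}\le G.$$

By upper semicontinuity of $\partial f$, it vanishes exactly when $0\in\partial f(x)$.

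**Theorem 2.** *Let $f\in\mathcal C(G,0)$, for instance a $G$-Lipschitz definable function. For every $\mu>0$, $f$ admits a $(2,1/K,7K^2/\mu)$-smooth surrogate $\phi$ such that $|\phi-f|\le\mu G^2$ and*

$$\langle g,\nabla\phi(x)\rangle\ge\frac1K\Big(\|\nabla\phi(x)\|^2+\frac{\Gamma_\mu(x)^5}{5G^3}\Big),\qquad\forall x,\ \forall g\in\partial f(x). \tag{15}$$

*Proof* For $j\ge1$, apply Theorem 1 with $\epsilon_j=2^{-j}G$, $\delta_j=\mu\epsilon_j$ and $\lambda_j=\mu\epsilon_j^2/K$. The resulting function $\phi_j$ is $4^jK^2/\mu$-smooth and lies within $\mu G^2$ of $f$. By (13), $\|\nabla\phi_j\|\le KG$.

The convex combination $\phi=7\sum_{j\ge1}8^{-j}\phi_j$ is therefore $7K^2/\mu$-smooth. Average (13) and use Jensen's inequality to obtain the first term of (15). If $\Gamma_\mu(x)>0$, choose $j$ with $\Gamma_\mu(x)/2\le\epsilon_j<\Gamma_\mu(x)$. Its indicator contributes $7\epsilon_j^5/G^3\ge\Gamma_\mu(x)^5/(5G^3)$. This proves (15), which implies both conditions in (2). □

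**Corollary 1.** *Let $f$ be locally Lipschitz and coercive, and suppose that its restriction to every ball is definable. Then $f$ admits a $(2,1,1)$-smooth surrogate.*

*Proof* Each $f_n=\min\{f,n\}$ is Lipschitz and definable. Scale and translate its surrogate to obtain a $(2,1,1)$-smooth surrogate $\phi_n$ of $f_n$ with $\phi_n(0)=0$ and $\|\nabla\phi_n\|\le1$. The gradient of $\phi_n$ vanishes on the closure of $\{f>n\}$, and $f=f_n$ near every other point. Hence $\phi=\sum_{n\ge1}2^{-n}\phi_n$ satisfies

$$\langle g,\nabla\phi(x)\rangle\ge\sum_n2^{-n}\|\nabla\phi_n(x)\|^2\ge\|\nabla\phi(x)\|^2,\qquad\forall g\in\partial f(x).$$

If $\nabla\phi(x)=0$, then $\nabla\phi_n(x)=0$ for every $n$. Taking $n>f(x)$ gives $0\in\partial f(x)$. □

We next consider $k=1$. When $f$ attains its minimum $f^*$, write $E=f-f^*$ and $\bar E=\min\{E,1\}$. The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on $f$.

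**Assumption 1** (Sharpness). *There are $\kappa,\sigma>0$ such that $x\notin S_{\kappa\bar E(x),\sigma}$ whenever $E(x)>0$.*

**Theorem 3.** *Let $f\in\mathcal C(G,\rho)$ attain its minimum. Assumption 1 holds if and only if $f$ admits a $(1,C,L)$-smooth surrogate, for some $C,L>0$, with $\|\nabla\phi\|\asymp\bar E$ and $\phi\asymp E\bar E$.*

*Proof* Suppose that such a surrogate exists. If $\|y-x\|\le C\|\nabla\phi(x)\|/(2L(C+G))$ and $g\in\partial f(y)$, then $\langle g,\nabla\phi(x)\rangle\ge C\|\nabla\phi(x)\|/2$. This inequality passes to convex combinations and gives Assumption 1.

Conversely, suppose that Assumption 1 holds, with $\sigma\le G$. For $j\in\mathbb Z$, let $a_j=\min\{2^j,1\}$. Take $\phi_j$ from Theorem 1 with $\epsilon=\sigma$, $\delta=\kappa a_j/2$ and $\lambda=\nu a_j$. Here $\nu>0$ is small enough that the theorem applies, $K\nu\le1/2$, and $K\rho\nu\le\sigma^2/(2K)$.

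Let $\chi$ be a $C^\infty$ function equal to $0$ on $(-\infty,1]$ and to $1$ on $[5,\infty)$, with $\chi'>0$ in between. Define

$$\phi=\sum_{j\in\mathbb Z}a_j2^j\chi\big(2^{-j}(\phi_j-f^*)\big).$$

The $j$th term vanishes where $E\le2^{j-1}$ and is constant where $E\ge6\cdot2^j$. Hence $\phi\asymp E\bar E$.

Between these two levels, $a_j/2\le\bar E\le6a_j$. There, Assumption 1 and (13) give $\langle g,\nabla\phi_j\rangle\ge\sigma^2/(2K)$ and $\|\nabla\phi_j\|\le KG$. The Hessian of each term is thus bounded almost everywhere, uniformly in $j$. At each point, at most four terms are between their two levels. So $\phi$ is $L$-smooth for some $L$, and $\|\nabla\phi\|\lesssim\bar E$.

Every term contributes non-negatively to $\langle g,\nabla\phi\rangle$. For the index with $2^{j+1}\le E<2^{j+2}$, the argument of $\chi$ lies in $[3/2,9/2]$. Hence $G\|\nabla\phi\|\ge\langle g,\nabla\phi\rangle\gtrsim\bar E$, which completes the proof. □

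### 4.3 The Defect Cannot Be Removed

Theorem 2 fails for $\rho>0$. Our example builds on Whitney's function that is not constant on a connected critical set [23].

**Proposition 4.** *There are compactly supported functions $c_1,c_2$ with Lipschitz gradients such that*

$$f(x,y)=y+2\min\{|y-c_1(x)|,\ |y-c_2(x)|\}$$

*admits no $(k,C,L)$-smooth surrogate for any $k,C,L$.*

*Proof* By Assouad's theorem [24], the circle $\mathbb R/\mathbb Z$ with the square root of its metric has a bi-Lipschitz embedding $\xi$ into some $\mathbb R^n$. We take $\xi(0)=0$. The curve $\gamma(s)=(s,\xi(s))$ satisfies $\|\gamma(s)-\gamma(s')\|\asymp|s-s'|^{1/2}$ on $[0,1]$.

Let $e_0,\dots,e_{M-1}$ be the standard basis of $\mathbb R^M$. For $j\ge1$, define points and segments in $\mathbb R\times\mathbb R^n\times\mathbb R^M$ by

$$p_{j,i}=\big(\gamma(i4^{-j}),\,2^{-j}e_{i\bmod M}\big)\quad(0\le i\le4^j),\qquad I_{j,i}=[p_{j,i},p_{j,i+1}]\quad(0\le i<4^j).$$

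Prescribe for $c_l$ the value $i4^{-j}$ and the gradient $0$ on each $I_{j,i}$ with $i\equiv l\pmod2$. At $(t,0,0)$, $0\le t\le1$, prescribe for both functions the value $\chi(t)=3t^2-2t^3$ and the gradient $(\chi'(t),0,0)$.

We verify Fact 3. The segment $I_{j,i}$ lies within $A2^{-j}$ of $(\gamma(i4^{-j}),0)$, with $A$ independent of $M$. For large $M$, two distinct segments of the same parity are at distance $\gtrsim2^{-j}+2^{-j'}$:

- If $j\ne j'$, their last $M$ coordinates sum to $2^{-j}$ and $2^{-j'}$, respectively.
- If $j=j'$ and $2\le|i-i'|\le M-2$, those coordinates have disjoint supports.
- If $j=j'$ and $|i-i'|\ge M-1$, the corresponding points of $\gamma$ are at least $3A2^{-j}$ apart.

Thus points $x,x'$ on these segments, with prescribed values $s,s'$, satisfy $|s-s'|\lesssim\|x-x'\|^2$.

If instead $x'=(t,0,0)$, then $\|x-x'\|\gtrsim2^{-j}$, and so

$$\|x-x'\|\gtrsim|s-t|+\min\{s,1-s\}^{1/2}.$$

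For $s\le1/2$, this gives $s+t^2\lesssim\|x-x'\|^2$. That suffices, because $\chi(t)\le3t^2$ and $\chi'(t)\le6t$. The case $s>1/2$ is symmetric. Fact 3 and a cutoff now give $c_1,c_2$.

For a dense set of $x$, the function $f$ equals $y+2|y-c_l(\cdot)|$ near $(x,c_l(x))$. Since $\partial f$ has closed graph,

$$(-\theta\nabla c_l(x),\,1+\theta)\in\partial f(x,c_l(x)),\qquad\forall x,\ |\theta|\le2. \tag{16}$$

Suppose that $\phi$ is a surrogate. Taking $\theta=-1$ shows that $\nabla\phi=0$ on each $I_{j,i}\times\{i4^{-j}\}$. So $\phi$ is constant along each of these segments, and it changes by at most $L16^{-j}$ across the vertical gap to the next. Summing gives

$$|\phi(p_{j,4^j},1)-\phi(p_{j,0},0)|\le L4^{-j}.$$

Letting $j\to\infty$, we get $\phi(\zeta(1))=\phi(\zeta(0))$, where $\zeta(t)=((t,0,0),\chi(t))$.

For $0<t<1$, the vectors in (16) exhaust $\partial f(\zeta(t))$ by (3), and none of them is zero. The choice $\theta=-1/(1+\chi'(t)^2)$ gives a positive multiple of $\zeta'(t)$. By (2), $(\phi\circ\zeta)'>0$ on $(0,1)$, a contradiction. □

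## 5 Convergence Analysis

### 5.1 General Case

**Theorem 4.** *There are $K,K'$ with the following property. Let $f\in\mathcal C(G,\rho)$, $f(x_0)-\inf f\le\Delta$, $\delta>0$, $0<\epsilon\le G$ and $p\in(0,1)$. Suppose that the noise in (1) satisfies $\mathbb E[u_t\mid\text{past}]=0$ and $\|u_t\|\le G$. Put $\Lambda=\log(2T/p)$. If*

$$\eta_t=\eta=\frac{\min\{\delta\epsilon,\ \epsilon^2/\rho\}}{KG^2\Lambda},\qquad T\ge K'G^2\Lambda\Big(\frac{\Delta}{\delta\epsilon^3}+\frac{\rho\Delta}{\epsilon^4}+\frac1{\epsilon^2}\Big),$$

*then, with probability at least $1-p$, at least half of $x_0,\dots,x_{T-1}$ are $(\delta,\epsilon)$-stationary. Without noise, the conclusion holds deterministically with $\Lambda=1$.*

*Proof* Take $K=4K_2K_3^2$ and $\lambda=K_2G^2\Lambda\eta=\min\{\delta\epsilon,\epsilon^2/\rho\}/(4K_3^2)$. The iterates form a $\lambda$-run in case (S), or in case (D) with $B=0$ when there is no noise. By Proposition 3, the fraction of iterates outside $S_{\delta,\epsilon}$ is at most

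$$\frac{K_3(\Delta+K_3\lambda)}{\epsilon^2\eta T}+\frac{K_3^2\rho\lambda}{\epsilon^2}.$$

The second term is at most $1/4$. So is the first, for large $K'$. □

For example, take $h_i(z)=z_i$. Theorem 4 then covers piecewise smooth losses with constants that depend only on the number of pieces. No transversality between the pieces is needed.

**Theorem 5.** *Let $f\in\mathcal C(G,\rho)$ be bounded below. Run (1) without noise, with non-increasing step sizes such that $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then $f(x_t)$ converges, and every limit point of $(x_t)$ is Clarke stationary.*

*Proof* Let $\tau_*=1/(2K_2(\rho+1))$. Split a tail of the indices into blocks $[a_j,a_{j+1}]$ with durations in $[\tau_*,2\tau_*]$. Block $j$ is a $\lambda_j$-run with $\lambda_j=G^2\eta_{a_j}$. Monotonicity gives

$$\tau_*\eta_{a_{j+1}}\le\sum_{a_j\le t<a_{j+1}}\eta_t^2,$$

so $\sum_j\lambda_j<\infty$. By (11), $f(x_{a_j})$ converges and the block radii $R_j$ tend to zero. Hence $f(x_t)$ converges. Averaging the subgradients of block $j$ shows that all its iterates lie in $S_{2R_j,R_j/\tau_*}$. Upper semicontinuity of $\partial f$ completes the proof. □

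### 5.2 Locally Smooth Case

The square of a sharp loss models a least-squares problem with a non-smooth residual that vanishes at the solutions.

**Theorem 6.** *Let $f\in\mathcal C(G,\rho)$ satisfy Assumption 1. For every $x_0$ and every sufficiently small constant step size $\eta$, the subgradient method applied to $E^2$ satisfies $E(x_T)^2=O((1-q\eta)^T)$, where $q>0$ does not depend on $\eta$.*

*Proof* Take $\phi$ from Theorem 3. On $\{\phi\le\phi(x_0)\}$, we have $\phi\asymp E^2$ and $\|\nabla\phi\|\asymp E$. Since $\partial(E^2)=2E\,\partial f$, there are $q_1,q_2>0$ such that, for $x_t$ in this set,

$$\phi(x_{t+1})\le(1-q_1\eta+q_2\eta^2)\,\phi(x_t).$$

For small $\eta$, the set is invariant and the factor is at most $1-q_1\eta/2$. □

### 5.3 Locally Sharp Case

Theorem 3 supplies the kind of surrogate assumed in [1, Theorem 6], whose argument we follow.

**Theorem 7.** *Let $f\in\mathcal C(G,\rho)$ satisfy Assumption 1. For every $x_0$, every sufficiently small $\eta$, and every $\gamma<1$ sufficiently close to $1$, the subgradient method with $\eta_t=\eta\gamma^t$ satisfies $f(x_T)-f^*=O(\gamma^T)$.*

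*Proof* Take $\phi$ from Theorem 3 and let $A=1+\phi(x_0)$. There are $q_1,q_2>0$ such that, whenever $\phi(x_t)\le A$,

$$\phi(x_{t+1})\le\phi(x_t)-q_1\eta_t\sqrt{\phi(x_t)}+q_2\eta_t^2 .$$

The right side is convex in $\phi(x_t)$. Checking the endpoints of $[0,A\gamma^{2t}]$, we obtain $\phi(x_t)\le A\gamma^{2t}$ by induction, provided that

$$\max\{q_2\eta^2,\ A-q_1\eta\sqrt A+q_2\eta^2\}\le A\gamma^2 .$$

This holds for the stated $\eta$ and $\gamma$. Finally, $E\asymp\sqrt\phi$ on $\{\phi\le A\}$. □

## 6 Conclusion

Smooth surrogates exist for all Lipschitz definable losses. For non-convex compositions with an arbitrary smooth inner map, they exist up to a small defect that cannot be removed in general. The inequality behind the construction gives dimension-free rates for the unmodified stochastic subgradient method.

Three limitations remain. The constant $K$ is not explicit, and it may grow very quickly with the complexity of the outer functions. The class $\mathcal C(G,\rho)$ contains the convex composite losses with definable outer function, but not every weakly convex function. Theorem 4 assumes bounded noise. Estimating $K$ for specific architectures is a natural next step.

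## References

[1] Arata, S.: Convergence analysis of the subgradient method beyond weak convexity. Research Square preprint, doi:10.21203/rs.3.rs-11478381/v1 (2026)

[2] Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)

[3] Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29** (2019)

[4] Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Found. Comput. Math. **20** (2020)

[5] Lai, L., Song, M.: On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868 (2025)

[6] Chzhen, E., Schechtman, S.: On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060 (2026)

[7] Traoré, C.: Piecewise smooth functions and conservative fields: calculus for nonsmooth nonconvex optimization beyond stratification. arXiv:2607.13973 (2026)

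[8] Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. ICML (2020)

[9] Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML (2023)

[10] Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)

[11] Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. COLT (2023)

[12] Clarke, F.H., Ledyaev, Y.S., Stern, R.J.: Asymptotic stability and smooth Lyapunov functions. J. Differential Equations **149** (1998)

[13] Kirchheim, B., Kopecká, E., Müller, S.: Monotone curves. Math. Ann. **351** (2011)

[14] Parusiński, A.: Lipschitz properties of semi-analytic sets. Ann. Inst. Fourier **38** (1988); Lipschitz stratification of subanalytic sets. Ann. Sci. Éc. Norm. Supér. **27** (1994)

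[15] Willems, J.C.: Dissipative dynamical systems, part I. Arch. Ration. Mech. Anal. **45** (1972)

[16] Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Israel J. Math. **55** (1986)

[17] Bernard, P.: Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds. Ann. Sci. Éc. Norm. Supér. **40** (2007)

[18] Halupczok, I., Yin, Y.: Lipschitz stratifications in power-bounded o-minimal fields. J. Eur. Math. Soc. **20** (2018). Numbering as in arXiv:1509.02376

[19] Kurdyka, K., Parusiński, A.: Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. Adv. Stud. Pure Math. **43** (2006)

[20] Le Gruyer, E.: Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geom. Funct. Anal. **19** (2009)

[21] Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22** (1994)

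[22] Kong, S., Lewis, A.S.: Lipschitz minimization and the Goldstein modulus. Preprint (2024)

[23] Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1** (1935)

[24] Assouad, P.: Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France **111** (1983)
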